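# Adaptive Robust Model Predictive Control on the Largest Feature-Independent Safe Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained discrete-time linear systems perturbed by bounded noise and by an unknown linear combination of known bounded features, which may be matched or unmatched. Sinha, Harrison, Richards and Pavone proved that an estimate-and-cancel predictive controller for such systems is safe and input-to-state stable (ISS), provided it can withstand the worst estimation error at every future step. We show that it suffices to withstand a finite total error energy, and that in the worst case this is also necessary. Given compact convex constraints, a nonzero noise set, a Euclidean-ball prior on the weights and a bound on the range of the unknown term, we determine exactly the states from which safety can be guaranteed for every feature map and initial estimate. A gradient adaptation law and a convex constraint achieve safety on this whole set, without excitation. If the noise set contains the origin in its interior and cancellation is admissible at the origin, we obtain exponential ISS on the same set. If that cancellation has extra slack, then from every interior state we obtain a finite $\ell_2$ gain from the actual noise and the unmatched term. A version with affine policies retains every initially feasible state of the earlier controller when the noise set is a box, and tolerates $\sqrt n$ times more parameter uncertainty in an $n$-state example.

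## I. Introduction

A controller that learns its environment online must respect its constraints before it has learned anything. The usual precaution is to bound the current model error and to plan as though an error of that size could recur forever. This ignores the fact that a large prediction error also reveals the parameters that caused it. In this work we account for that effect exactly, in the worst case over feature maps, for the systems considered by Sinha, Harrison, Richards and Pavone [1].

**Related Work.** We draw on adaptive control and robust control, and then compare with methods that combine them.

*Adaptive control* and online regression provide cumulative error bounds that need no excitation. Our estimators are a projected variant of the dead-zone and passive-aggressive updates [3], [4], and the least-mean-squares (LMS) filter [5]. Their analysis is classical, as is the use of orthogonal features to prove lower bounds on prediction error [6]. Adaptive barrier functions [7], [8] trade a safety margin against the squared parameter error, and are a continuous-time precursor of the budget used here.

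*Robust control* provides the backward recursion for maximal invariant sets [9], gauge functions as Lyapunov functions [10], invariance with previewed disturbances [11], and convex optimization over affine disturbance feedback [12]. We use all four.

*Adaptive robust model predictive control (MPC)* combines these ideas. The closest work is [1] and its extension [2], which cancel the matched part of the estimate and treat the rest as a persistent disturbance. Separate models for safety and performance were used in [13]. The schemes in [14], [15] propagate tubes over the current parameter set and obtain finite $\ell_2$ gains from an LMS estimate. Köhler [16] obtains such gains for a broad nonlinear class with soft state constraints. Tao et al. [17] tighten constraints using uniform bounds for an $\mathcal L_1$ compensator. Other methods anticipate future learning, through min-max optimization [18] or by forecasting parameter sets along a planned trajectory [19]. These works give sufficient conditions for their guarantees. We are not aware of a matching necessary condition that applies to all causal controllers.

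**Contributions.** We strengthen the recursive feasibility and stability theorems of [1]. Under the assumptions in §II, we prove the following.

1. An adaptive controller is recursively feasible and safe on a convex set $\mathcal C(s_0)$ that does not depend on the features or on their number (Theorem 1). No estimator with nested confidence sets is assumed.
2. If the noise set is not $\{0\}$, this set is maximal. From any other state, some smooth feature map and initial estimate defeat every causal controller, even one that knows both (Theorem 3).
3. If the noise set is a box with the origin in its interior and the program of [1] is feasible somewhere, then $\mathcal C(s_0)$ contains its initial feasible set, and we obtain exponential ISS on all of $\mathcal C(s_0)$ (Corollary 1 and Theorem 2). Given extra slack at the origin, from every interior state the parameter error enters only as a transient (Corollary 2).

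The converse is a worst-case statement. For one particular feature map, a method that exploits its form, such as [19], may be safe on a larger set.

## II. Problem Formulation

Consider
$$x_{t+1}=Ax_t+Bu_t+f(x_t)+v_t, \tag{1}$$
with measured state $x_t\in\mathbb R^n$, known matrices $A$ and $B$, and an arbitrary noise sequence $v_t\in\mathcal V$. A trajectory is *safe* if $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t\ge0$. The sets $\mathcal X,\mathcal U,\mathcal V$ are compact and convex and contain the origin. We write $\mathbb B$ for the closed Euclidean unit ball and fix $R>0$ with $\mathcal X\subseteq R\mathbb B$.

**Assumption 1 (structure).** We have $f(x)=W\phi(x)$, where $W\in\mathbb R^{n\times d}$ is unknown, $\phi$ is known, and $\|\phi(x)\|\le1$ on $\mathcal X$.

Partition the $n$ coordinates into $b$ blocks. For a vector or matrix $M$ with $n$ rows, let $\ell(M)\in\mathbb R^b$ list the squared Frobenius norms of its row blocks. Inequalities in $\mathbb R^b$ are entrywise.

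**Assumption 2 (prior knowledge).** We know a matrix $\widehat W_0$, a vector $s_0\in\mathbb R_+^b$ and a compact convex set $\mathcal F\ni0$ such that
$$\ell(W-\widehat W_0)\le s_0,\qquad f(\mathcal X)\subseteq\mathcal F.$$
Both $\mathcal F$ and $\mathcal V$ are Cartesian products over the blocks.

The prior of [1] gives row bounds $\|w_i-\hat w_i\|\le r_i$, where $\hat w_i$ is the $i$-th row of $\widehat W_0$. It implies Assumption 2 with
$$\mathcal F=\{z:|z_i|\le\|\hat w_i\|+r_i\text{ for all }i\}. \tag{2}$$
If $\mathcal V$ is a box, take $b=n$ and $s_0=(r_i^2)_i$. For any other $\mathcal V$, take $b=1$ and $s_0=\sum_i r_i^2$. Our guarantees are deterministic given Assumption 2, so they hold with probability at least $1-\delta$ whenever the prior does.

**Definition 1 (feature-independent safe set).** Fix $A,B,\mathcal X,\mathcal U,\mathcal V,\mathcal F,s_0$ and the blocks. A state $x_0$ belongs to $\mathcal X_{\rm safe}$ if, for every $d$, $\phi$ and $\widehat W_0$ as above, some causal controller is safe from $x_0$ for all $W$ satisfying Assumption 2 and all noise sequences. The controller may depend on $\phi$ and $\widehat W_0$.

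**Matched and Unmatched Uncertainty.** Let $B$ have full column rank, and set $B^\dagger=(B^\top B)^{-1}B^\top$ and $P=I-BB^\dagger$. The *unmatched* part of $f$ is $Pf$. We call $f$ *matched* if $Pf=0$ on $\mathcal X$.

**The Baseline.** At time zero, [1] uses the sets
$$\widehat{\mathcal F}=\{z:|z_i|\le\|\hat w_i\|+2r_i\},\qquad \mathcal D=\{z:|z_i|\le r_i\},\qquad \widehat{\mathcal D}=P\widehat{\mathcal F}\oplus BB^\dagger\mathcal D\oplus\mathcal V.$$
Its program seeks inputs $u_k^\star$, $k<N$, affine in the past disturbances of $x_{k+1}=Ax_k+Bu_k^\star+\Delta_k$. For all $\Delta_k\in\widehat{\mathcal D}$ they must ensure
$$x_k\in\mathcal X,\qquad u_k^\star\in\mathcal U\ominus B^\dagger\widehat{\mathcal F},\qquad x_N\in\mathcal T.$$
Here $\mathcal T$ is the maximal robust positive invariant set for $u^\star=-Kx$ under the same constraints, and $A-BK$ is Schur stable. Let $\mathcal X_N$ be the set of feasible initial states.

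Theorems 2 and 3 of [1] assume nested confidence sets. They show that the input $u^\star-B^\dagger\hat f$ is safe from $\mathcal X_N$, and ISS with respect to a disturbance made up of the noise, the estimation error and the unmatched term.

## III. Adaptive Robust MPC

We first list the properties required of the learner. We then construct the controller, prove safety and stability, and show that its domain is maximal.

**Learning Desiderata.** After step $t$ the controller can compute
$$y_t:=x_{t+1}-Ax_t-Bu_t=f(x_t)+v_t.$$
The learner supplies two predictions $p_t$ and $\check f_t$ of $f(x_t)$ before $u_t$ is chosen, and a corrected value $z_t$ after $y_t$ is seen. Whenever $x_0,\dots,x_t\in\mathcal X$, we require
$$p_t,z_t\in\mathcal F,\qquad y_t-z_t\in\mathcal V, \tag{3}$$
$$\sum_{k\le t}\ell(z_k-p_k)\le\ell(W-\widehat W_0), \tag{4}$$
$$\sum_{k\le t}\|\check f_k-f(x_k)\|^2\le\|W-\widehat W_0\|_F^2+\sum_{k\le t}\|v_k\|^2. \tag{5}$$
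These are not extra assumptions. The laws in §IV satisfy them under Assumptions 1 and 2, and we use those laws throughout.

By (4), the *budget*
$$s_{t+1}:=s_t-\ell(z_t-p_t)$$
is known online and remains nonnegative. Thus any part of $y_t-p_t$ that is not attributed to noise is charged to a finite account.

### A. Certainty Equivalent Control with an Error Budget

For a margin $\eta\ge0$, let $\mathcal V_\eta=\mathcal V\oplus\eta\mathbb B$. Below, $s$ ranges over $0\le s\le s_0$ and $p$ ranges over $\mathcal F$. Define
$$\mathcal M(s,p)=\{(z,v)\in\mathcal F\times\mathcal V_\eta:\ell(z-p)\le s\}.$$

**Definition 2 (certificate).** A *certificate with margin $\eta$* consists of compact convex, possibly empty, sets $\mathcal O(s)\subseteq\mathcal X$ and $\mathcal Z(s,p)\subseteq\mathcal X\times\mathcal U$. They are nonincreasing in $s$ and satisfy:

- **(C1)** For every $x\in\mathcal O(s)$ and every $p$, there is a $u$ with $(x,u)\in\mathcal Z(s,p)$.
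- **(C2)** If $(x,u)\in\mathcal Z(s,p)$ and $(z,v)\in\mathcal M(s,p)$, then $Ax+Bu+z+v\in\mathcal O(s-\ell(z-p))$.

We give two constructions. For the first, set $\mathcal C^0(s)=\mathcal X$ and
$$\begin{aligned}
\mathcal Z^k(s,p)&=\{(x,u)\in\mathcal X\times\mathcal U: Ax+Bu+z+v\in\mathcal C^k(s-\ell(z-p))\ \ \forall(z,v)\in\mathcal M(s,p)\},\\
\mathcal C^{k+1}(s)&=\{x:\forall p\in\mathcal F\ \exists u\text{ with }(x,u)\in\mathcal Z^k(s,p)\}.
\end{aligned} \tag{6}$$

**Lemma 1.** *The sets $\mathcal C_\eta(s)=\bigcap_k\mathcal C^k(s)$ and $\mathcal Z^*_\eta(s,p)=\bigcap_k\mathcal Z^k(s,p)$ form a certificate with margin $\eta$. It contains every other certificate with that margin.*

*Proof.* By induction, all sets in (6) are compact, convex and nonincreasing in $k$. They are also nonincreasing in $s$, because lowering $s$ shrinks $\mathcal M(s,p)$ and enlarges each target set. Property (C2) follows by intersecting over $k$.

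If $x\in\mathcal C_\eta(s)$, the sets $\{u:(x,u)\in\mathcal Z^k(s,p)\}$ are nonempty, compact and nested. They have a common point, which gives (C1).

For any other certificate, $\mathcal O\subseteq\mathcal C^k$ implies $\mathcal Z\subseteq\mathcal Z^k$ by (C2), and then $\mathcal O\subseteq\mathcal C^{k+1}$ by (C1). Induction from $\mathcal O\subseteq\mathcal X$ completes the proof. ∎

We call this the *maximal certificate* and write $\mathcal C=\mathcal C_0$. Like other maximal invariant sets, it can be expensive to compute. Our second construction therefore uses affine policies in the manner of [12].

Let $\Omega(s)$ be the set of sequences $(p_k,z_k,v_k)_{k\ge0}$ in $\mathcal F\times\mathcal F\times\mathcal V_\eta$ with $\sum_k\ell(z_k-p_k)\le s$. Fix a horizon $N\ge1$ and matrices $K,L$. A *plan* chooses each $u_k$, $k<N$, as an affine function of $p_k$ and $(p_j,z_j,v_j)_{j<k}$. For $k\ge N$ it follows the *tail law* $u_k=-Kx_k-Lp_k$.

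A plan is *admissible at $(x,s)$* if the trajectory
$$x_0=x,\qquad x_{k+1}=Ax_k+Bu_k+z_k+v_k$$
is safe for every sequence in $\Omega(s)$. Let $\mathcal O_N(s)$ be the set of states $x$ with an admissible plan. Let $\mathcal Z_N(s,p)$ be the set of pairs $(x,u_0(p))$ obtained from such plans.

**Lemma 2.** *The sets $\mathcal O_N,\mathcal Z_N$ form a certificate with margin $\eta$, which we call the affine certificate.*

*Proof.* Identify plans whose first $N$ inputs agree as functions on $\Omega(s)$. Plans then form a finite-dimensional space, normed by the supremum of those inputs. The admissible state-plan pairs form a closed convex set, which is bounded because $\mathcal X$ and $\mathcal U$ are. Its linear images $\mathcal O_N(s)$ and $\mathcal Z_N(s,p)$ are therefore compact and convex. Monotonicity holds because $\Omega(s)$ grows with $s$, and (C1) is immediate.

For (C2), substitute the first triple $(p,z,v)$ into an admissible plan and shift time by one step. The inputs $u_1,\dots,u_N$ are causal and affine in the remaining triples, and later inputs follow the tail law. The result is thus a plan. It is admissible for the budget $s-\ell(z-p)$, since prefixing $(p,z,v)$ to a sequence in $\Omega(s-\ell(z-p))$ gives a sequence in $\Omega(s)$. ∎

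**Remark 1 (computation).** Suppose that $\mathcal X,\mathcal U,\mathcal F,\mathcal V$ are polytopes and $A_K=A-BK$ is Schur stable. Suppose also that the tail law, started at the origin, satisfies the constraints with a uniform positive clearance on $\Omega(s_0)$. At time $N+i$, a plan differs from such a response by $(A_K^ix_N,-KA_K^ix_N)$, which tends to zero uniformly over $x_N\in\mathcal X$. So only finitely many times need checking.

Each remaining condition is a robust linear inequality over a set described by linear constraints and Euclidean norm bounds. Duality turns it into second-order cone constraints. (Write zero norm bounds as equalities; the others are strictly feasible.) The size of the resulting program does not depend on $d$.

Safety needs only a certificate. For stability, we also need cancellation to be allowed at the origin.

**Assumption 3 (cancellation at the origin).** There are a compact set $\mathcal V_{\rm c}\ni0$ and a number $\varepsilon>0$ such that $\mathcal V_{\rm c}\oplus\varepsilon\mathbb B\subseteq\mathcal V_\eta$ and
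$$(0,-B^\dagger a)\in\mathcal Z(s_0,p)\qquad\text{for all }p\in\mathcal F,\ a\in p+\mathcal V_{\rm c}.$$

Taking $p=a=z=0$ in (C2) shows that $\varepsilon\mathbb B\subseteq\mathcal O(s_0)\subseteq\mathcal O(s)$. The gauge $g_s(x)=\inf\{\theta>0:x\in\theta\mathcal O(s)\}$ is therefore sublinear, nondecreasing in $s$, and satisfies
$$\|x\|/R\le g_s(x)\le\|x\|/\varepsilon. \tag{7}$$

Let $\lambda=R/(R+\varepsilon)$, and let $q_t$ be one of the predictions $p_t,\check f_t$. At time $t$ the controller minimizes a cost of the designer's choice, such as the nominal quadratic cost of the plan, subject to the convex constraints
$$(x_t,u)\in\mathcal Z(s_t,p_t), \tag{8a}$$
$$g_{s_t}(Ax_t+Bu+q_t)\le\lambda g_{s_t}(x_t)+\frac1\varepsilon\min_{a\in p_t+\mathcal V_{\rm c}}\big(\|Pa\|+\|q_t-a\|\big). \tag{8b}$$
Constraint (8b) is omitted when only safety is required. Our results hold for every feasible choice of input.

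**Corollary 1 (comparison with [1]).** *Let $\mathcal V$ be a box. Use the range (2), $s_0=(r_i^2)_i$, $\eta=0$, $L=B^\dagger$, and the baseline's $K$ and $N$. Then*
$$\mathcal X_N\subseteq\mathcal O_N(s_0)\subseteq\mathcal C(s_0).$$
*If $\mathcal X_N\ne\emptyset$ and $0\in\operatorname{int}\mathcal V$, both certificates satisfy Assumption 3 with $\mathcal V_{\rm c}=\{0\}$.*

*Proof.* Every sequence in $\Omega(s_0)$ has $z_k-p_k\in\mathcal D$ and $z_k,-p_k\in\widehat{\mathcal F}$. Hence
$$\Delta_k:=Pz_k+BB^\dagger(z_k-p_k)+v_k\in\widehat{\mathcal D}.$$
Extend a feasible baseline policy by $u_k^\star=-Kx_k$ for $k\ge N$. Then $u_k=u_k^\star-B^\dagger p_k$ is a plan. It produces $x_{k+1}=Ax_k+Bu_k^\star+\Delta_k$, so it is admissible. This gives the first inclusion, and Lemma 1 gives the second.

If $\mathcal X_N\neq\emptyset$, then $\mathcal T$ is nonempty, closed and invariant under $A-BK$. It therefore contains the origin. The tail law is then an admissible plan at $(0,s_0)$, with first input $-B^\dagger p$. Any $\varepsilon>0$ with $\varepsilon\mathbb B\subseteq\mathcal V$ completes the verification. ∎

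### B. Stability

We prove recursive feasibility first, and then use the gauge as a Lyapunov function.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and take any certificate with $x_0\in\mathcal O(s_0)$. If the inputs are chosen subject to (8a), then (8a) is feasible at every time, $x_t\in\mathcal O(s_t)$, and the trajectory is safe for every noise sequence in $\mathcal V$. In particular, $\mathcal C(s_0)\subseteq\mathcal X_{\rm safe}$.*

*Proof.* Suppose $x_k\in\mathcal O(s_k)$ for all $k\le t$. Since $p_t\in\mathcal F$, (C1) makes (8a) feasible, and any solution lies in $\mathcal U$. By (3) and (4), $(z_t,y_t-z_t)\in\mathcal M(s_t,p_t)$. Then (C2) gives
$$x_{t+1}=Ax_t+Bu_t+z_t+(y_t-z_t)\in\mathcal O(s_{t+1}).$$
The result follows by induction. ∎

For a sequence $a$, write $\|a\|_T=(\sum_{t=0}^T\|a_t\|^2)^{1/2}$. Set $G=R(R+\varepsilon)/\varepsilon^2$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $x_0\in\mathcal O(s_0)$. Then (8a) and (8b) are jointly feasible at every time, and the closed loop is safe. Moreover:*

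*(a) If $\mathcal V_{\rm c}=\{0\}$ and $q_t=p_t$, then for all $t\ge1$,*
$$\|x_t\|\le\frac R\varepsilon\lambda^t\|x_0\|+G\max_{k<t}\big(\|v_k\|+2\|f(x_k)-p_k\|+\|Pf(x_k)\|\big).$$

*(b) If $\mathcal V_{\rm c}=\mathcal V$, $\varepsilon=\eta>0$ and $q_t=\check f_t$, then for all $T\ge0$,*
$$\|x\|_T\le G\big(\|x_0\|+4\|W-\widehat W_0\|_F+5\|v\|_T+\|Pf(x)\|_T\big). \tag{9}$$
*In this case $x_t\to0$ whenever $f$ is matched and the noise is square summable.*

*Proof.* Fix $t$ and abbreviate $s=s_t$, $p=p_t$ and $\theta=g_s(x_t)\le1$. Write $x_t=\theta x'$ with $x'\in\mathcal O(s)$, and use (C1) to choose $(x',u')\in\mathcal Z(s,p)$. Let $a$ attain the minimum in (8b).

By (C2) with $z=p$, the point $m=Ax'+Bu'+a$ satisfies $m+\varepsilon\mathbb B\subseteq\mathcal O(s)$. Since $\|m\|\le R$, we have $(1+\varepsilon/R)m\in\mathcal O(s)$. Thus $g_s(m)\le\lambda$.

The input $u=\theta u'-(1-\theta)B^\dagger a$ satisfies (8a), by convexity, Assumption 3 and $\mathcal Z(s_0,p)\subseteq\mathcal Z(s,p)$. It also gives
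$$Ax_t+Bu+q_t=\theta m+(1-\theta)Pa+(q_t-a).$$
Sublinearity and (7) now give (8b). Together with Theorem 1, this proves feasibility and safety.

Next take any feasible input $u_t$, so that $x_{t+1}=(Ax_t+Bu_t+q_t)+(y_t-q_t)$. Put $\theta_t=g_{s_t}(x_t)$. Since $s_{t+1}\le s_t$,
$$\theta_{t+1}\le\lambda\theta_t+\frac{\omega_t}{\varepsilon},\qquad \omega_t:=\|y_t-q_t\|+\min_{a\in p_t+\mathcal V_{\rm c}}\big(\|Pa\|+\|q_t-a\|\big). \tag{10}$$

In case (a),
$$\omega_t=\|y_t-p_t\|+\|Pp_t\|\le\|v_t\|+2\|f(x_t)-p_t\|+\|Pf(x_t)\|.$$
Iterate (10), and use (7) and $G=R/(\varepsilon(1-\lambda))$.

In case (b), let $e_t=z_t-p_t$. By (3), the point
$$a=p_t+(y_t-z_t)=f(x_t)+v_t-e_t$$
belongs to $p_t+\mathcal V$. Substituting it in (10) gives
$$\omega_t\le\|Pf(x_t)\|+3\|v_t\|+2\|e_t\|+2\|\check f_t-f(x_t)\|.$$
By (4) and (5),
$$\|\omega\|_T\le\|Pf(x)\|_T+5\|v\|_T+4\|W-\widehat W_0\|_F.$$
Finally, (10) implies $\|\theta\|_T\le\theta_0+\lambda\|\theta\|_T+\|\omega\|_T/\varepsilon$. Rearranging and applying (7) yields (9). For matched $f$ and square-summable noise, $x$ is square summable and so tends to zero. ∎

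Part (a) is an exponential ISS bound in the three sources of disturbance identified in [1]. Part (b) replaces the running estimation error by the initial parameter error. This cannot follow from the hypotheses of [1], which allow an estimator that never updates. The margin needed in (b) costs only the boundary of the safe set.

**Corollary 2.** *Let Assumptions 1 and 2 hold. Suppose that for some $\eta_0>0$ the maximal certificate with margin $\eta_0$ satisfies Assumption 3 with $\mathcal V_{\rm c}=\mathcal V$. Then for every $x_0\in\operatorname{int}\mathcal C(s_0)$, Theorem 2(b) applies to the maximal certificate with some margin $\eta>0$.*

*Proof.* Fix $\tau\in(0,1)$. Form the Minkowski combination of the maximal certificates with margins $0$ and $\eta_0$, with weights $1-\tau$ and $\tau$. It is a certificate with margin $\tau\eta_0$, because
$$v+\tau\eta_0\xi=(1-\tau)v+\tau(v+\eta_0\xi)\qquad(v\in\mathcal V,\ \xi\in\mathbb B).$$
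Since $0\in\mathcal C_{\eta_0}(s_0)$, Lemma 1 gives $(1-\tau)\mathcal C(s_0)\subseteq\mathcal C_{\tau\eta_0}(s_0)$. The left side contains $x_0$ for small $\tau$. Assumption 3 holds with $\varepsilon=\tau\eta_0$, since $\mathcal Z^*_{\eta_0}\subseteq\mathcal Z^*_{\tau\eta_0}$. ∎

### C. Maximality

The recursion (6) appears pessimistic. It lets an adversary select a new prediction and a new error at every step. In (1), by contrast, $W$ is constant and the controller knows the whole map $\phi$ in advance. We now show that neither fact helps in the worst case. The idea is to use a small part of the noise to steer the state into regions where fresh features are active.

**Theorem 3.** *Suppose $\mathcal V\ne\{0\}$. Then $\mathcal X_{\rm safe}=\mathcal C(s_0)$.*

*More precisely, let $x_0\notin\mathcal C(s_0)$. There are a time $T$, a $C^\infty$ feature map $\phi$, an estimate $\widehat W_0$, and a finite set $\mathcal W$ of matrices satisfying Assumptions 1 and 2, with the following properties.*

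*(a) Every deterministic causal controller violates a constraint by time $T$ for some $W\in\mathcal W$ and some noise sequence.*

*(b) For every law $\mu$ with support $\mathcal V$ there is a $\gamma>0$ such that, under i.i.d. noise with law $\mu$, every causal and possibly randomized controller violates a constraint by time $T$ with probability at least $\gamma$ for some $W\in\mathcal W$.*

*The controller may know $\phi$, $\widehat W_0$, $\mathcal W$ and $\mu$.*

*Proof.* Set $\eta=0$ throughout.

*Step 1: a finite strategy for the adversary.* A *trap* for the budget $s$ is a finite rooted tree with the following labels. Each node $\nu$ has an open ball $\mathcal N_\nu$ of radius $\rho_\nu>0$ and a vector $p_\nu\in\mathcal F$. Each node other than the root also has a pair $(z_\nu,v_\nu)\in\mathcal F\times\mathcal V$. Write $\mathcal N_\nu'$ for the concentric open ball of half the radius. We require:

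- **(T1)** The ball of each leaf is disjoint from $\mathcal X$.
- **(T2)** If $\nu$ is not a leaf, $x\in\mathcal N_\nu$ and $u\in\mathcal U$, then some child $\kappa$ of $\nu$ satisfies $Ax+Bu+z_\kappa+v_\kappa\in\mathcal N_\kappa'$.
- **(T3)** Along every path $\nu_0,\nu_1,\dots$ from the root to a leaf, $\sum_t\ell(z_{\nu_{t+1}}-p_{\nu_t})\le s$.

We claim that every $x\notin\mathcal C^k(s)$ is the center of the root ball of a trap for $s$ of depth at most $k$. We argue by induction on $k$. If $x\notin\mathcal X$, a single leaf suffices because $\mathcal X$ is closed.

Otherwise $k\ge1$. By (6), there is a $p\in\mathcal F$ such that each $u\in\mathcal U$ has a reply $(z_u,v_u)\in\mathcal M(s,p)$ with
$$Ax+Bu+z_u+v_u\notin\mathcal C^{k-1}(s-\ell(z_u-p)).$$
By induction this successor has a trap for the remaining budget, with some root radius $\rho_u$. The open sets $\{u':\|B(u'-u)\|<\rho_u/4\}$ cover $\mathcal U$, so finitely many of them do.

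Attach the corresponding traps to a new root labeled $p$, and label their roots with the pairs $(z_u,v_u)$. Center the new ball at $x$, with a radius $\rho$ such that $\|A\|\rho\le\rho_u/4$ for each selected $u$. The triangle inequality gives (T2), and (T1) and (T3) are inherited. This proves the claim.

Now choose $T$ with $x_0\notin\mathcal C^T(s_0)$ and take the resulting trap. Number its nodes $0,\dots,d-1$, with root $0$.

*Step 2: the features.* Fix $c\in\mathcal V\setminus\{0\}$, and choose $\tau\in(0,1)$ with $\tau\operatorname{diam}\mathcal V\le\min_\nu\rho_\nu/4$. Let $\mathbf e_\nu$ denote the standard basis vectors of $\mathbb R^d$. A partition of unity gives a smooth 1-periodic map $\psi$ from $\mathbb R$ to the probability simplex that equals $\mathbf e_\nu$ within distance $1/(4d)$ of $\nu/d$. Define
$$\phi(x)=\psi\!\left(\frac{c^\top(x-x_0)}{\tau\|c\|^2}\right),\qquad \varrho=\frac{\tau\|c\|}{4d}.$$
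Then $\|\phi\|\le1$ and $\phi(x_0)=\mathbf e_0$.

Whenever $a+v_\kappa\in\mathcal N_\kappa'$, there is a $v^*\in\mathcal V$ such that
$$\|v-v^*\|<\varrho\quad\Longrightarrow\quad a+v\in\mathcal N_\kappa\ \text{ and }\ \phi(a+v)=\mathbf e_\kappa. \tag{11}$$
To see this, take $v^*=(1-\tau)v_\kappa+\tau\alpha c$ with $\alpha\in[0,1]$. This point lies in $\mathcal V$ by convexity. The argument of $\psi$ at $a+v^*$ is a constant plus $\alpha$, so we can make it equal to $\nu/d$ modulo 1 for $\nu=\kappa$. A perturbation of norm below $\varrho$ changes this argument by less than $1/(4d)$. Also, both $\|v^*-v_\kappa\|$ and $\varrho$ are at most $\rho_\kappa/4$. This proves (11).

*Step 3: the weights.* Let $\widehat W_0$ have columns $p_\nu$. For each path $\nu_0,\dots,\nu_j$ from the root to a leaf, form $W$ from $\widehat W_0$ by replacing column $\nu_t$ with $z_{\nu_{t+1}}$ for all $t<j$. Let $\mathcal W$ be the set of these matrices, so that $|\mathcal W|\le d$.

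The nodes of a path are distinct, so (T3) gives $\ell(W-\widehat W_0)\le s_0$. Each $W\phi(x)$ is a convex combination of points of $\mathcal F$, and so lies in $\mathcal F$. Assumptions 1 and 2 therefore hold.

*Step 4: defeating a controller.* Run the controller on an auxiliary process that starts at $x_0$ and at the root. Suppose the process is at a node $\nu_t$ that is not a leaf, with $x_t\in\mathcal N_{\nu_t}$ and $\phi(x_t)=\mathbf e_{\nu_t}$.

- If the controller returns $u_t\notin\mathcal U$, stop.
- Otherwise let $\kappa$ be the first child provided by (T2), and set $x_{t+1}=Ax_t+Bu_t+z_\kappa+v_t$.
- If $x_{t+1}\in\mathcal N_\kappa$ and $\phi(x_{t+1})=\mathbf e_\kappa$, move to $\nu_{t+1}=\kappa$. Otherwise abort.

The process also stops at a leaf. A run that does not abort violates a constraint by time $T$.

Extend the path of such a run to a leaf, and take the associated $W\in\mathcal W$. At each transition of the run, $W\phi(x_t)=z_{\nu_{t+1}}$. By causality, the true system with this fixed $W$, the same noise and the same controller randomness produces the same trajectory. It therefore commits the same violation.

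Choosing $v_t=v^*$ from (11) at each step prevents abortion. This proves (a) and, with Theorem 1, the equality $\mathcal X_{\rm safe}=\mathcal C(s_0)$.

For (b), cover $\mathcal V$ by finitely many open balls of radius $\varrho/2$ centered in $\mathcal V$. Let $\beta>0$ be their least $\mu$-measure. Every ball in (11) contains one of them, so each step avoids abortion with conditional probability at least $\beta$. The violation probabilities, summed over $\mathcal W$, are thus at least $\beta^T$. Take $\gamma=\beta^T/d$. ∎

**Remark 2.** The construction may use many rapidly varying features, and it bounds the range of $\widehat W_0\phi$ rather than the norm of $\widehat W_0$. The probability $\gamma$ can be very small. The theorem therefore concerns sure or almost sure safety given the prior, and does not characterize safety at a fixed positive risk level.

## IV. Adaptation Laws & Learning Algorithms

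It remains to supply a learner satisfying (3)–(5). We use two gradient laws, following [3]–[5]. Write $\Pi_S$ for Euclidean projection onto $S$, and $\phi_t=\phi(x_t)$.

**Projected Dead-Zone Law.** The prediction used for safety is corrected only as far as the measurement requires:
$$p_t=\Pi_{\mathcal F}(\widehat W_t\phi_t),\qquad z_t=\Pi_{\mathcal F\cap(y_t-\mathcal V)}(p_t),\qquad \widehat W_{t+1}=\widehat W_t+(z_t-\widehat W_t\phi_t)\phi_t^\top. \tag{12}$$

**Least Mean Squares.** The prediction used in Theorem 2(b) follows the measurement itself. Starting from $\check W_0=\widehat W_0$, set
$$\check f_t=\check W_t\phi_t,\qquad \check W_{t+1}=\check W_t+(y_t-\check f_t)\phi_t^\top. \tag{13}$$

**Theorem 4.** *Under Assumptions 1 and 2, whenever $x_0,\dots,x_t\in\mathcal X$, the laws (12) and (13) are well defined and satisfy (3)–(5).*

*Proof.* Write $f_t=W\phi_t$. For any matrix $M$ and vector $c$, let $M^+=M+(c-M\phi_t)\phi_t^\top$. Expanding the square in each block and using $\|\phi_t\|\le1$ gives
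$$\ell(M^+-W)\le\ell(M-W)+\ell(c-f_t)-\ell(M\phi_t-f_t). \tag{14}$$

The sets $\mathcal F$ and $\mathcal F\cap(y_t-\mathcal V)$ are compact and convex, and both contain $f_t$. So (12) is well defined and (3) holds. Both sets are products over the blocks, so the Pythagorean inequality for projections applies blockwise:
$$\ell(\widehat W_t\phi_t-f_t)\ge\ell(p_t-f_t)\ge\ell(z_t-f_t)+\ell(z_t-p_t).$$
Taking $M=\widehat W_t$ and $c=z_t$ in (14) yields
$$\ell(\widehat W_{t+1}-W)\le\ell(\widehat W_t-W)-\ell(z_t-p_t),$$
which telescopes to (4). For (5), take $M=\check W_t$ and $c=y_t$ in (14), and sum over blocks and time. ∎

**Remark 3.** Other estimators can still be used to reduce the budget. If one certifies $\ell(W-W')\le s'$ with $s'\le s_t$, we may reset $(\widehat W_t,s_t)$ to $(W',s')$. Theorem 1 continues to apply because $\mathcal O(s_t)\subseteq\mathcal O(s')$.

## V. Examples

We compare feasibility in two cases that can be solved by hand. Both use $\eta=0$.

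**A Matched System.** Let the state store the last $n$ net inputs:
$$x_{t+1}=\big(x_{t,2},\dots,x_{t,n},\ u_t+w^\top\phi(x_t)+\xi_t\big),\qquad \|w\|\le r\le1,\quad |\xi_t|\le\sigma<1/\sqrt n.$$
Take $\mathcal X=\mathbb B$, $\mathcal U=[-2,2]$, $\widehat W_0=0$ and $\mathcal F=B[-r,r]$. Let $\phi$ be any feature map with $\|\phi(x)\|=1$. Then
$$0\in\mathcal O_N(s_0)\quad\Longleftrightarrow\quad \mathcal C(s_0)\neq\emptyset\quad\Longleftrightarrow\quad r\le1-\sqrt n\,\sigma,$$
where the tail law has $K=0$ and $L=B^\dagger$.

Indeed, under this law the state reached from the origin consists of at most $n$ errors of total energy at most $r^2$, plus noise. Its norm is at most $r+\sqrt n\sigma$. Conversely, the adversary in (6) can announce $p=0$ and then choose an error of size $r/\sqrt n$ and noise of size $\sigma$, both with the sign of the input. After $n$ steps the norm is at least $r+\sqrt n\sigma$.

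Now consider any method whose initial plan must be safe when $w$ is chosen afresh from the prior ball at each step. This includes the baseline, as well as tubes propagated one step at a time over the current parameter set. The same sign choice forces a norm of at least $\sqrt n(r+\sigma)$. Such a method therefore requires
$$r\le\frac{1-\sqrt n\,\sigma}{\sqrt n}.$$
The affine certificate tolerates a radius $\sqrt n$ times this bound.

**An Unmatched System.** Let $A=0$, $B=(0,1)^\top$ and $f(x)=(w^\top\phi(x),0)^\top$, with $\|w-\hat w\|\le r$. Put $F=\|\hat w\|+r$, and take
$$\mathcal V=[-\sigma,\sigma]^2,\qquad \mathcal U=[-F,F],\qquad \mathcal X=\{x:|x_1+x_2|\le1,\ \|x\|_\infty\le F+\sigma\}.$$
The baseline's disturbance set contains $(\pm F,0)$, so its program is infeasible whenever $F>1$.

With $K=0$ and $L=(1,1)$, our tail law gives the successor $(z_1+v_1,\,-p_1+v_2)$. This lies in $\mathcal X$ if $r+2\sigma\le1$. In that case $\mathcal O_N(s_0)=\mathcal X$, however large $F$ is. Here the gain comes from letting the input respond to the unmatched part of the prediction.

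## VI. Conclusions and Future Work

For a Euclidean-ball prior, a known range bound and a nonzero noise set, feature-independent adaptive safety is equivalent to a robust invariance problem in the state and one error budget per block. A gradient law attains the resulting set, and no estimator or exploration strategy enlarges it uniformly over feature maps and initial estimates. Under the cancellation conditions of §III, one additional convex constraint gives exponential ISS on that set, or a finite $\ell_2$ gain from its interior.

Several questions remain. We have not bounded the gap between the affine and maximal certificates in general. The gain $G$ grows like $\varepsilon^{-2}$ as the margin vanishes, and we do not claim that this rate is sharp. It would also be useful to know how much the safe set grows when the number of features or their Lipschitz constant is fixed.
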